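\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rc}{rc}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
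\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\minimize}{minimize}

\title{Lower bounds for relative-entropy formulations\\ of the perspective dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feasible set of the perspective dual of a generalized linear model with $m$ observations can be written with affine constraints and $m$ scalar relative-entropy constraints for Poisson data, or $2m$ for Bernoulli data. We ask how far these counts can be lowered by exact formulations that may use any finite number of extra variables and affine constraints, but no other cones. Under the usual assumption that the origin is not primal feasible, we prove that the Poisson count is optimal and that the Bernoulli count cannot be lowered below $3m/2$. For negative binomial data the minimum is exactly $2m$. The minimum is not additive over observations: a model with $m/2$ Bernoulli and $m/2$ geometric observations needs exactly $3m/2$ constraints. The same bounds hold for the epigraph of the primal loss, including the logistic loss. Whether $2m$ is optimal for Bernoulli data is settled only for $m\le2$.
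\end{abstract}

\section{Introduction}

The usefulness of a dual problem depends on how economically its feasible set can be described. Aravkin, Burke, Drusvyatskiy, Friedlander, and MacPhee~\cite{abdfm} introduced perspective duality, which moves the linear map of a data-fitting problem out of the constraints. For a generalized linear model with cumulant generating function $\psi$, conjugate $\phi=\psi^\star$, and observations $b\in\R^m$, the primal problem is
\begin{equation}\label{eq:primal}
 \minimize_\beta\quad f(\beta)\quad\text{subject to}\quad g(A\beta)\le\sigma, \tag{P}
\end{equation}
where $f$ is a gauge and $g(x):=\psi(x)-\ip bx+\phi(b)$. Its perspective dual \cite[section~5.2]{abdfm} is
\begin{equation}\label{eq:dual}
 \minimize_{y,\,\xi}\quad f^\circ(A^Ty)\quad\text{subject to}\quad
 \phi^\pi(y+\xi b,\xi)\le\gamma\xi-1. \tag{D}
\end{equation}
Here $f^\circ$ is the polar gauge, $\phi^\pi$ is the closed perspective of $\phi$, and $\gamma:=\phi(b)-\sigma$. Let $\Fs_d$ be the set of feasible pairs $(y,\xi)$.

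To project onto $\Fs_d$, Aravkin et al.\ rewrite it with affine constraints and constraints of the form $s\log(s/t)\le r$, and then apply an interior method. They use $m$ of these relative-entropy constraints for Poisson data and $2m$ for Bernoulli data. Each such constraint defines a copy of the exponential cone, and the standard conic model of the logistic loss likewise uses two cones per observation~\cite{mosek}.

Extra variables can shorten the description of a convex set dramatically, and nothing forces a formulation to treat the observations separately. We therefore study the least number $\rc(\Cs)$ of relative-entropy constraints that describe a set $\Cs$ exactly, when extra variables and affine constraints are free. Suppose that $m_-$ observations are binomial, $m_+$ are negative binomial, and the rest are Poisson, and that $g(0)>\sigma$. We prove that
\begin{equation}\label{eq:main}
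 \rc(\Cs)\ \ge\ m+\max\Big\{m_+,\ \frac{m_++m_-}2\Big\}
 \qquad\text{for } \Cs=\Fs_d \text{ and for } \Cs=\epi g.
\end{equation}
Equality holds if $m_-=0$. It also holds if $m_-\le m_+$ and the binomial and negative binomial observations have a common size parameter. For Bernoulli data alone we obtain $3m/2\le\rc(\Cs)\le2m$, so at most a quarter of the constraints used in~\cite{abdfm} can be saved.

The general theory of conic lifts is due to Gouveia, Parrilo, and Thomas~\cite{gpt}. Saunderson~\cite{saunderson}, building on Fawzi~\cite{fawzi} and Averkov~\cite{averkov}, shows that sufficiently neighborly cones have no lift over any number of exponential cones. That obstruction does not apply to our sets, which do have such lifts. Chandrasekaran and Shah~\cite{cs} describe what relative-entropy constraints can model, and Ye and Xie~\cite{yexie} study their approximation by other cones. We know of no earlier lower bound for the sets in~\eqref{eq:main} that exceeds $m+1$.

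\subsection{Approach}

The obvious resource to count is the number of independent logarithms, but this count stops at $m+1$. For Bernoulli data, $\phi(p)$ and its gradient are polynomials in $p$, the $m$ functions $\log(p_i/(1-p_i))$, and the single function $\log\prod_i(1-p_i)$. Indeed, the bound~\eqref{eq:main} becomes false if second-order cone constraints are also free; see Example~\ref{ex:soc}. A proof must use the fact that affine constraints have no curvature.

In section~\ref{sec:identities} we attach to each relative-entropy constraint two functions on the boundary of $\Cs$: its log-ratio $\theta_j=\log(s_j/t_j)$, and a positive weight $c_j$ obtained from its multiplier. These satisfy two identities. The first accounts for the logarithms in $\phi$, and rests on a lemma from Ax's proof of the functional Schanuel conjecture~\cite{ax}. The second accounts for curvature. Hessian ranks have served before to bound the size of a representation, notably in the work of Mignon and Ressayre~\cite{mr} on the permanent.

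Section~\ref{sec:lower} shows that a small family of constraints cannot satisfy both identities at once. We give two arguments, one for each term of the maximum in~\eqref{eq:main}. Section~\ref{sec:examples} supplies the formulations that give the upper bounds.

\section{Notation and assumptions}

Our terminology from convex analysis is that of Rockafellar~\cite{rock}. The normal cone to $\Cs$ at $w$ is $\Ns_\Cs(w)$. We write $\partial_h$ for the derivative in the direction $h\in\R^m$, and $\partial_i$ for the $i$th partial derivative.

\subsection{Relative-entropy formulations}

Let $D(s,t):=s\log(s/t)$ for $s,t>0$. Set $D(0,t):=0$ for $t\ge0$, and $D:=+\infty$ elsewhere. The epigraph $\Ks:=\epi D$ is a closed convex cone in $\R^3$. A \emph{formulation of size $k$} of a set $\Cs\subseteq\R^d$ is a polyhedron $\Ps\subseteq\R^d\times\R^{3k}$ such that
\begin{equation}\label{eq:lift}
 \Cs=\{w\mid (w,v)\in\Ps\text{ for some }v=(v_1,\dots,v_k)\in\Ks^k\}.
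\end{equation}
The least such $k$ is $\rc(\Cs)$. The polyhedron may have arbitrary real coefficients and any finite number of facets. Further auxiliary variables would add nothing, because projections of polyhedra are polyhedra. The value $\rc(\Cs)$ is invariant under invertible affine maps.

\subsection{Assumptions on the model}

We take $\psi(x)=\sum_{i=1}^m\psi_i(x_i)$, so that $\phi(p)=\sum_i\phi_i(p_i)$, with each term drawn from Table~\ref{tab}. The size parameters $n_i$ are positive real numbers. The Bernoulli and geometric distributions are the binomial and negative binomial distributions with $n_i=1$.

\begin{table}[ht]
\centering
\begin{tabular}{lllr}
\toprule
distribution & $\psi_i(x_i)$ & $\phi_i^\pi(z_i,\xi)$ & $\epsilon_i$\\
\midrule
Poisson & $e^{x_i}$ & $D(z_i,\xi)-z_i$ & $0$\\
binomial & $n_i\log(1+e^{x_i})$ & $D(z_i,n_i\xi)+D(n_i\xi-z_i,n_i\xi)$ & $-1/n_i$\\
negative binomial & $-n_i\log(1-e^{x_i})$ & $D(z_i,n_i\xi+z_i)+D(n_i\xi,n_i\xi+z_i)$ & $1/n_i$\\
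\bottomrule
\end{tabular}
\caption{The three families. In the last row, $\dom\psi_i=(-\infty,0)$.}\label{tab}
\end{table}

Let $I_-$ and $I_+$ index the binomial and negative binomial observations, and put $m_\pm:=|I_\pm|$, $I:=I_-\cup I_+$, and $\psi_I:=\sum_{i\in I}\psi_i$. We regard the means and variances
\begin{equation}\label{eq:variance}
 p_i:=\psi_i'(x_i)\qquad\text{and}\qquad V_i:=\psi_i''(x_i)=p_i+\epsilon_ip_i^2>0
\end{equation}
as functions of $x$. The map $x\mapsto p$ is a diffeomorphism from the open set $\dom\psi$ onto $\inter\dom\phi$.

Throughout, $b\in\dom\phi$ and $g(0)>\sigma$. The latter condition excludes the trivial solution $\beta=0$ of~\eqref{eq:primal}. Since $\inf\phi=-\psi(0)$, it is equivalent to $\gamma>\inf\phi$. The open set
\[
 U:=\{x\in\dom\psi\mid\phi(p)<\gamma\}
\]
is therefore nonempty. After invertible affine changes of variables, which include $z=y+\xi b$, the two sets of interest become
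\begin{equation}\label{eq:sets}
 \Fs_d=\{(z,\xi)\mid\phi^\pi(z,\xi)\le\gamma\xi-1\}\qquad\text{and}\qquad\epi\psi .
\end{equation}
From now on $\Cs$ denotes either of these sets, and $k:=\rc(\Cs)$. This number is finite by Theorem~\ref{thm:upper}.

\subsection{Definable sets}\label{sec:definable}

A set or map is \emph{definable} if it is definable with real parameters in the o-minimal structure $\R_{\mathrm{an},\exp}$. This covers every first-order formula built from polynomials, $\exp$, and $\log$. We use three standard facts \cite{vdd,vddm}.
\begin{enumerate}
\item[(O1)] A definable family of nonempty sets has a definable selection.
\item[(O2)] Consider a definable map on an open set $U$, and a finite definable partition of $U$. There are finitely many disjoint, connected, open, definable subsets of $U$, called \emph{cells}, that cover $U$ up to a null set. Each cell lies in one member of the partition, and the map is analytic on each cell.
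\item[(O3)] For every definable $E\subseteq\R^m$ there is an integer $N$ such that each line meets $E$ in at most $N$ intervals or points.
\end{enumerate}

\section{Two identities for minimal formulations}\label{sec:identities}

\subsection{Derivations}

Let $\Omega\subseteq\R^m$ be open and connected. Let $\Os$ be the ring of real-analytic functions on $\Omega$, and let $\Ms$ be its field of fractions. A \emph{derivation} is an $\R$-linear map $\delta\colon\Ms\to\Ms$ that obeys the product rule. A derivation need not obey the chain rule for the exponential, and we measure the failure by
\[
 \omega_\delta(\eta):=e^{-\eta}\,\delta(e^\eta)-\delta\eta,\qquad\eta\in\Os .
\]
The map $\omega_\delta$ is additive, hence $\Q$-linear, and it vanishes on constants.

A \emph{test functional} is an $\R$-linear map $\chi\colon\Os\to\R$ that vanishes on constants. No continuity is required, so $\chi$ may be prescribed freely on any family that is linearly independent modulo constants. The next lemma restates a step in Ax's proof of \cite[Theorem~3]{ax}. We include the argument in Appendix~\ref{app:ax}.

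\begin{lemma}[Ax]\label{lem:ax}
Let $a_l\in\Ms$ and $\eta_l\in\Os$ for $l=1,\dots,r$. If $\sum_la_l\,\omega_\delta(\eta_l)=0$ for every derivation $\delta$, then $\sum_la_l\,\chi(\eta_l)=0$ for every test functional $\chi$.
\end{lemma}

For our models, every derivation on a set $\Omega\subseteq U$ satisfies
\begin{equation}\label{eq:defect}
 \delta\psi-\ip p{\delta x}=\sum_{i=1}^mp_i\,\omega_\delta(x_i)-\sum_{i\in I}n_i\,\omega_\delta(\psi_i/n_i).
\end{equation}
To see this, note that $\delta(e^{x_i})=e^{x_i}(\delta x_i+\omega_\delta(x_i))$, which settles the Poisson terms. For $i\in I$, the function $e^{\psi_i/n_i}$ equals $1+e^{x_i}$ or $(1-e^{x_i})^{-1}$. In both cases $n_i\,\omega_\delta(\psi_i/n_i)=p_i(\delta x_i+\omega_\delta(x_i))-\delta\psi_i$.

\subsection{Weights and log-ratios}

We first check that a minimal formulation admits multipliers. This is the usual passage to a proper lift; cf.~\cite{gpt}.

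\begin{lemma}[Multipliers]\label{lem:mult}
Let $\Ps$ be a formulation of $\Cs$ of size $k=\rc(\Cs)$. For every $w\in\Cs$ and $\nu\in\Ns_\Cs(w)$ there are $v\in\Ks^k$ and $\lambda\in\R^{3k}$ with
\begin{equation}\label{eq:kkt}
 (w,v)\in\Ps,\qquad(\nu,-\lambda)\in\Ns_\Ps(w,v),\qquad\lambda_j\in\Ns_\Ks(v_j)\quad(j=1,\dots,k).
\end{equation}
\end{lemma}

\begin{proof}
Let $S:=\Ps\cap(\R^{m+1}\times\Ks^k)$. Suppose that for some $j$ no point of $S$ has $v_j\in\inter\Ks$. By separation, the values of $v_j$ on $S$ then lie in the intersection of $\Ks$ with a plane through the origin. This intersection is a closed convex cone of dimension at most two, and so is polyhedral. The $j$th constraint can thus be absorbed into $\Ps$, contrary to minimality.

By averaging, $S$ contains a point with $v\in\inter\Ks^k$. The sum rule \cite[Corollary~23.8.1]{rock} therefore applies to $\Ns_S$. Choose $v$ with $(w,v)\in S$, and decompose the vector $(\nu,0)\in\Ns_S(w,v)$.
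\end{proof}

\begin{theorem}[Logarithm and curvature identities]\label{thm:identities}
There are finitely many cells that cover $U$ up to a null set and have the following property. On each cell $\Omega$ there are definable analytic functions $c_j>0$ and $\theta_j$, for $j=1,\dots,k_\Omega$ with $k_\Omega\le k$, such that
\begin{subequations}
\begin{align}
 \sum_j\chi(\theta_j)\,c_j&=\sum_{i=1}^m\chi(x_i)\,p_i-\chi(\psi_I)
   &&\text{for every test functional }\chi,\label{eq:T}\\
 \sum_jc_j\,(\partial_h\theta_j)^2&=\sum_{i=1}^mV_ih_i^2
   &&\text{for every }h\in\R^m.\label{eq:H}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
\emph{Step 1: the boundary of $\Cs$.} We construct definable analytic maps $w$ and $\nu$ on $U$, with $w\in\Cs$ and $\nu\in\Ns_\Cs(w)$, such that
\begin{equation}\label{eq:patch}
 \ip\nu{\delta w}=\pm\big(\delta\psi-\ip p{\delta x}\big)
 \qquad\text{and}\qquad
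 \ip{\partial_h\nu}{\partial_hw}=\sum_iV_ih_i^2 .
\end{equation}
For $\Cs=\epi\psi$, take $w=(x,\psi)$ and $\nu=(p,-1)$. This gives~\eqref{eq:patch} with the minus sign.

For $\Cs=\Fs_d$, put
\[
 \xi:=\frac1{\gamma-\phi(p)},\qquad w:=\xi\,(p,1),\qquad\nu_0:=(x,-\psi-\gamma),\qquad\nu:=\nu_0/\xi .
\]
Then $w\in\Fs_d$. The Fenchel--Young inequality gives $\ip{\nu_0}{w'}\le-1$ for all $w'\in\Fs_d$, with equality at $w$. Hence $\nu$ is a normal vector. Because $\ip{\nu_0}w$ is constant,
\[
 \ip\nu{\delta w}=-\xi^{-1}\ip{\delta\nu_0}w=\delta\psi-\ip p{\delta x}.
\]
For $\delta=\partial_h$ this shows that $\ip{\nu_0}{\partial_hw}=\ip{\partial_h\nu_0}w=0$. It follows that
\[
 \ip{\partial_h\nu}{\partial_hw}=\ip{\partial_h\nu_0}{(\partial_hp,0)}=\sum_iV_ih_i^2 .
\]
Thus~\eqref{eq:patch} holds with the plus sign.

\emph{Step 2: the cells.} Fix a minimal formulation $\Ps$, and use (O1) to select definable maps $v$ and $\lambda$ on $U$ that satisfy~\eqref{eq:kkt}. By (O2) we may choose cells on which these maps are analytic, $(w,v)$ stays in the relative interior of one face of $\Ps$, and each index $j$ has one of the following types throughout the cell:
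\begin{enumerate}
\item[(i)] $\lambda_j=0$;
\item[(ii)] $v_j$ stays in the relative interior of one face of $\{0\}\times\R^2_+$;
\item[(iii)] $v_j=s_j\,(1,e^{-\theta_j},\theta_j)$ and $\lambda_j=\mu_j\,(1+\theta_j,-e^{\theta_j},-1)$, with $s_j,\mu_j>0$.
\end{enumerate}
The list is exhaustive. Indeed, if $\lambda_j\ne0$ and the first entry of $v_j$ is positive, then $v_j$ lies on the smooth part of the graph of $D$, and $\lambda_j$ is a positive multiple of $(\nabla D,-1)$. For type (iii), the functions $s_j,\mu_j,\theta_j$ are definable and analytic, and we set $c_j:=s_j\mu_j$.

\emph{Step 3: the identities.} On a cell, $(w,v)$ takes values in a translate of a fixed subspace $\Ls$, and $(\nu,-\lambda)$ takes values in $\Ls^\perp$. Derivations are $\R$-linear and vanish on constants, so
\begin{equation}\label{eq:split}
 \ip\nu{\delta w}=\sum_j\ip{\lambda_j}{\delta v_j}
 \qquad\text{and}\qquad
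 \ip{\partial_h\nu}{\partial_hw}=\sum_j\ip{\partial_h\lambda_j}{\partial_hv_j}.
\end{equation}
Indices of type (i) contribute nothing to these sums. Neither do those of type (ii), for which $v_j$ and $\lambda_j$ stay in fixed orthogonal subspaces.

For type (iii) we have $\ip{\lambda_j}{v_j}=0$, and hence
\[
 \ip{\lambda_j}{\delta v_j}=c_j\big({-e^{\theta_j}}\,\delta(e^{-\theta_j})-\delta\theta_j\big)=c_j\,\omega_\delta(\theta_j).
\]
Moreover,
\[
 \partial_hv_j=\frac{\partial_hs_j}{s_j}\,v_j+s_j\,\partial_h\theta_j\,(0,-e^{-\theta_j},1),
 \qquad
 \partial_h\lambda_j=\frac{\partial_h\mu_j}{\mu_j}\,\lambda_j+\mu_j\,\partial_h\theta_j\,(1,-e^{\theta_j},0).
\]
In the inner product of these vectors only the product of the two last terms survives, and it equals $c_j(\partial_h\theta_j)^2$.

Keep only the indices of type (iii). Equations~\eqref{eq:patch} and~\eqref{eq:split} now give~\eqref{eq:H}. If the minus sign occurs in~\eqref{eq:patch}, replace every $\theta_j$ by $-\theta_j$, which does not affect~\eqref{eq:H}. Then $\sum_jc_j\,\omega_\delta(\theta_j)$ equals the right-hand side of~\eqref{eq:defect} for every $\delta$, and Lemma~\ref{lem:ax} gives~\eqref{eq:T}.
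\end{proof}

The first identity alone gives the count of logarithms mentioned in the introduction.

\begin{corollary}[Span of the log-ratios]\label{cor:span}
On each cell, the space $W:=\spn_\R\{1,\theta_1,\dots,\theta_{k_\Omega}\}$ contains $x_1,\dots,x_m$ and $\psi_I$. In particular, $k\ge m$.
\end{corollary}

\begin{proof}
The functions $1,p_1,\dots,p_m$ are linearly independent on $\Omega$. By~\eqref{eq:T}, every test functional that vanishes on $W$ therefore vanishes on each $x_i$ and on $\psi_I$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{A local bound}

If the log-ratios are linearly independent modulo constants, then~\eqref{eq:T} forces the weights to be affine in $p$. The variances in~\eqref{eq:H}, however, are quadratic in $p$. The next lemma turns this mismatch into a rank inequality, with a subspace $\Bs$ that allows for dependent log-ratios. Its proof is in Appendix~\ref{app:rank}.

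\begin{lemma}[Rank of a quadratic diagonal]\label{lem:rank}
Let $\epsilon_1,\dots,\epsilon_d$ be nonzero real numbers. Let $G$ be an affine map from $\R^d$ to the real symmetric $d\times d$ matrices, and let $\Bs$ be a linear space of such matrices. Suppose that for every $p$ in a nonempty open subset of $\R^d$ there is $B\in\Bs$ with
\[
 \rank\big(\Diag(\epsilon_1p_1^2,\dots,\epsilon_dp_d^2)+G(p)-B\big)\le\rho .
\]
Then $d\le\rho+\dim\Bs$.
\end{lemma}

\begin{theorem}[Non-Poisson observations]\label{thm:local}
We have $k\ge m+(m_++m_-)/2$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:span} we may assume that $I\neq\emptyset$. Fix a cell $\Omega$. Extend $1,x_1,\dots,x_m$ to a basis of $W$ by functions $u=(u_1,\dots,u_a)$, where $a\le k_\Omega-m$. Write
\[
 \theta_j=\ip{q_j}x+\ip{q_j'}u+\text{constant},\qquad q_j\in\R^m,\quad q_j'\in\R^a .
\]
The vectors $(q_j,q_j')$ span $\R^{m+a}$. Hence
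\[
 \Rs:=\Big\{\kappa\in\R^{k_\Omega}\ \Big|\ \sum_j\kappa_j(q_j,q_j')=0\Big\}
\]
has dimension $k_\Omega-m-a$. Applying~\eqref{eq:T} to the coordinate functionals of $x_1,\dots,x_m,u_1,\dots,u_a$ shows that $\sum_jc_j(q_j,q_j')-(p,0)$ is constant on $\Omega$. Consequently there is an affine map $c^0$ such that
\begin{equation}\label{eq:affine}
 c\in c^0(p)+\Rs\qquad\text{at every point of }\Omega .
\end{equation}

At a point of $\Omega$, consider the directions $h$ with $\partial_hu=0$. They form a subspace of codimension at most $a$, and they satisfy $\partial_h\theta_j=\ip{q_j}h$. By~\eqref{eq:H},
\begin{equation}\label{eq:isotropic}
 h^TMh=0\quad\text{whenever }\partial_hu=0,\qquad\text{where}\quad
 M:=\Diag(V)-\sum_jc_jq_jq_j^T .
\end{equation}
In a basis adapted to this subspace, the symmetric matrix $M$ is supported on $a$ rows and $a$ columns. Thus $\rank M\le2a$.

Now take the principal submatrix of $M$ indexed by $I$, and fix the means $p_i$, $i\notin I$, at their values at some point of $\Omega$. By~\eqref{eq:variance} and~\eqref{eq:affine}, Lemma~\ref{lem:rank} applies with $d=|I|$ and $\rho=2a$. The space $\Bs$ consists of the corresponding submatrices of $\sum_j\kappa_jq_jq_j^T$ for $\kappa\in\Rs$. We conclude that
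\[
 m_++m_-\le2a+(k_\Omega-m-a)\le2(k_\Omega-m)\le2(k-m).\qedhere
\]
\end{proof}

\subsection{A bound from large means}

The preceding proof uses one cell and ignores the signs of the weights. For negative binomial observations we can do better by using positivity in the region where the means are large. The starting point is that a small formulation always has a direction in which all the weights change slowly.

\begin{lemma}[Slow directions]\label{lem:slow}
Suppose that $k<m+m_+$. At every point of every cell there is a direction $h$, supported on $I_+$, such that
\[
 \sum_iV_ih_i^2=1\qquad\text{and}\qquad|\partial_hc_j|\le\sqrt{c_j}\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Fix the point $\bar x$, and apply~\eqref{eq:T} to the test functional $\chi(\eta):=\partial_{h'}\eta(\bar x)$. Differentiating the result in the direction $h$ gives, at $\bar x$,
\[
 \sum_j\partial_hc_j\,\partial_{h'}\theta_j=\sum_iV_ih_ih_i'=\sum_jc_j\,\partial_h\theta_j\,\partial_{h'}\theta_j .
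\]
The second equality is the polarized form of~\eqref{eq:H}.

The range of the linear map $\zeta(h):=(\partial_hc_j-c_j\partial_h\theta_j)_j$ is therefore orthogonal to the range of $h'\mapsto(\partial_{h'}\theta_j)_j$. The latter map is injective by~\eqref{eq:H}, so $\rank\zeta\le k-m<m_+$. Hence $\zeta(h)=0$ for some $h$ supported on $I_+$ with $\sum_iV_ih_i^2=1$. For this direction, \eqref{eq:H} yields $|\partial_hc_j|=c_j|\partial_h\theta_j|\le\sqrt{c_j}$.
\end{proof}

\begin{theorem}[Negative binomial observations]\label{thm:nb}
We have $k\ge m+m_+$.
\end{theorem}

\begin{proof}
Suppose that $k<m+m_+$. Then $m_+\ge1$ by Corollary~\ref{cor:span}. We show that at almost every point with large means, one of the functions $f_{ij}:=\log(c_j/V_i)$ has a bounded value and a substantial derivative. We then show that this cannot persist over a large region.

\emph{Step 1: a uniform constant.} For a cell $\Omega$, an index $i$, and a set $J\subseteq\{1,\dots,k_\Omega\}$, let $W_{i,J}$ be the span of the constants, the $x_l$ with $l\ne i$, and the $\theta_j$ with $j\in J$. There are two cases.
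\begin{enumerate}
\item[(a)] If $x_i\in W_{i,J}$, there are real numbers $\alpha_j$ with $\sum_{j\in J}\alpha_j\,\partial_i\theta_j=1$ on $\Omega$.
\item[(b)] Otherwise, some test functional $\chi$ vanishes on $W_{i,J}$ and has $\chi(x_i)=1$. With $\alpha_j:=\chi(\theta_j)$, identity~\eqref{eq:T} shows that $p_i-\sum_{j\notin J}\alpha_jc_j$ is constant on $\Omega$.
\end{enumerate}
Fix such numbers for each of the finitely many triples $(\Omega,i,J)$. Let $K\ge2$ bound all the sums $\sum_j|\alpha_j|$.

\emph{Step 2: a weight comparable to a variance.} Take a point of a cell and the direction $h$ from Lemma~\ref{lem:slow}. Choose $i\in I_+$ with $V_ih_i^2\ge1/m$, and let $J$ be the set of indices with $c_j>K^2V_i$ at this point. By~\eqref{eq:H}, every $j\in J$ satisfies $|\partial_i\theta_j|\le\sqrt{V_i/c_j}<1/K$ there. This excludes case (a). Differentiating the identity in case (b) gives
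\[
 \sqrt{V_i/m}\le V_i|h_i|=|\partial_hp_i|\le K\max_{j\notin J}\sqrt{c_j}.
\]
Thus some index $j$ satisfies
\begin{equation}\label{eq:comparable}
 \frac{V_i}{mK^2}\le c_j\le K^2V_i,\qquad\text{and so}\qquad|f_{ij}|\le H:=\log(mK^2).
\end{equation}

\emph{Step 3: the ratio must move.} For $l\in I_+$, we have $V_l\to\infty$ and $\phi_l(p_l)\to-\infty$ as $x_l\uparrow0$. Choose $\tau>0$ so small that the box
\[
 Q:=\{x\mid-\tau<x_l<0\text{ for }l\in I_+,\ \ |x_l|<1\text{ for }l\notin I_+\}
\]
lies in $U$, and that $V_l\ge K^2m^2/\epsilon_l$ on $Q$ for all $l\in I_+$.

Suppose that the point in Step 2 lies in $Q$. Because $(1+2\epsilon_ip_i)^2=1+4\epsilon_iV_i$,
\[
 |\partial_h\log V_i|=(1+2\epsilon_ip_i)\,|h_i|\ge2\sqrt{\epsilon_i/m}.
\]
On the other hand, Lemma~\ref{lem:slow} and~\eqref{eq:comparable} give
\[
 |\partial_h\log c_j|\le c_j^{-1/2}\le K\sqrt{m/V_i}\le\sqrt{\epsilon_i/m}.
\]
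Hence $|\partial_hf_{ij}|\ge\sqrt{\epsilon_i/m}$. Recall that $h$ is supported on $I_+$ and that $|h_l|\le V_l^{-1/2}$. It follows that $|\partial_lf_{ij}|\ge\varrho\sqrt{V_l}$ for some $l\in I_+$, where $\varrho:=m^{-3/2}\min_{i\in I_+}\sqrt{\epsilon_i}$. We have shown that the finitely many definable sets
\[
 E(\Omega,i,j,l):=\big\{x\in\Omega\ \big|\ |f_{ij}|\le H,\ |\partial_lf_{ij}|\ge\varrho\sqrt{V_l}\,\big\},\qquad i,l\in I_+,
\]
cover $Q$ up to a null set.

\emph{Step 4: a volume comparison.} Put the measure $\sqrt{V_l}\,dx_l$ on the $l$th axis, and let $\mathrm{vol}$ be the product measure. For $l\in I_+$, the interval $(-\tau,0)$ has infinite measure, because $\sqrt{V_l}\ge\sqrt{\epsilon_l}\,\psi_l'$ and $\psi_l\to\infty$ as $x_l\uparrow0$. Given $L>0$, shorten each of these sides of $Q$ to have measure $L$, and call the resulting box $Q_L$. Its volume is finite and positive.

By (O3), there is an integer $N$ such that every line parallel to the $l$th axis meets $E=E(\Omega,i,j,l)$ in at most $N$ intervals or points. On each such interval, $\partial_lf_{ij}$ is continuous and nonzero, so $f_{ij}$ is monotone with values in $[-H,H]$. The interval therefore has measure at most $2H/\varrho$. By Fubini's theorem,
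\[
 \mathrm{vol}(E\cap Q_L)\le\frac{2HN}{\varrho L}\,\mathrm{vol}(Q_L).
\]
The sets $E$ and the constants $H,N,\varrho$ do not depend on $L$. For large $L$ these sets cannot cover $Q_L$ up to a null set, which contradicts Step 3.
\end{proof}

\section{Examples: optimal formulations}\label{sec:examples}

Table~\ref{tab} gives a formulation with one constraint for each Poisson observation and two for every other observation. An elementary identity saves one constraint for each \emph{matched pair}, by which we mean a pair $i\in I_-$, $l\in I_+$ with $n_i=n_l$.

\begin{theorem}[Sharing constraints]\label{thm:upper}
If there are $\ell$ disjoint matched pairs, then $\rc(\Cs)\le m+m_++m_--\ell$.
\end{theorem}

\begin{proof}
Let $(i,l)$ be a matched pair with size parameter $n$, and put $t:=n\xi+z_l$. We claim that
\begin{equation}\label{eq:share}
 \phi_i^\pi(z_i,\xi)+\phi_l^\pi(z_l,\xi)=D(z_i,t)+D(n\xi-z_i,t)+D(z_l,t).
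\end{equation}
Both sides are finite exactly when $0\le z_i\le n\xi$ and $z_l\ge0$. On this set both vanish if $\xi=0$. If $\xi>0$, replacing the second argument $n\xi$ by $t$ in the two terms of $\phi_i^\pi$ adds $n\xi\log(n\xi/t)=D(n\xi,t)$, which is the second term of $\phi_l^\pi$. This proves the claim.

Use~\eqref{eq:share} for the $\ell$ pairs and Table~\ref{tab} for the other observations. Introducing one epigraph variable for each occurrence of $D$ gives the required formulation of $\Fs_d$.

For $\epi\psi$, note that $e^a\le t$ is equivalent to $D(1,t)\le-a$, so each exponential costs one constraint. For a binomial observation, a negative binomial observation, and a matched pair, the conditions $\psi_i\le n_it$, $\psi_l\le n_lt$, and $\psi_i+\psi_l\le nt$ read, respectively,
\[
 e^{-t}+e^{x_i-t}\le1,\qquad e^{-t}+e^{x_l}\le1,\qquad e^{-t}+e^{x_i-t}+e^{x_l}\le1 .\qedhere
\]
\end{proof}

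Theorems~\ref{thm:local} and~\ref{thm:nb} prove~\eqref{eq:main}. Comparing with Theorem~\ref{thm:upper} gives the following values.

\begin{corollary}[Constraint counts]\label{cor:counts}
Assume that $g(0)>\sigma$, and let $\Cs$ be $\Fs_d$ or $\epi g$.
\begin{enumerate}
\item[\rm(a)] For $m$ Poisson observations, $\rc(\Cs)=m$.
\item[\rm(b)] For $m$ binomial observations, and in particular for Bernoulli observations, $\lceil3m/2\rceil\le\rc(\Cs)\le2m$.
\item[\rm(c)] For $m$ negative binomial observations, $\rc(\Cs)=2m$. More generally, $\rc(\Cs)=m+m_+$ whenever $m_-=0$.
\item[\rm(d)] If all size parameters agree and $m_-\le m_++1$, then $\rc(\Cs)=m+\max\{m_+,m_-\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\ell=0$ for (a)--(c), and $\ell=\min\{m_+,m_-\}$ for (d). When $m_-=m_++1$, round the bound of Theorem~\ref{thm:local} up to an integer.
\end{proof}

By part (d), a model with $m/2$ Bernoulli and $m/2$ geometric observations needs exactly $3m/2$ constraints. Each of these observations needs two on its own, by parts (b) and (c). Thus $\rc$ is not additive, and the factor $1/2$ in Theorem~\ref{thm:local} is optimal. The next example shows that among pairs of observations, only matched pairs can share a constraint.

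\begin{example}[Two observations]\label{ex:two}
Let $m=2$, with neither observation Poisson. We claim that $k=3$ if the pair is matched, and $k=4$ otherwise.

Theorems~\ref{thm:local} and~\ref{thm:upper} show that $k\in\{3,4\}$, with $k=3$ for a matched pair. Conversely, suppose that $k=3$. By Corollary~\ref{cor:span}, the functions $1,x_1,x_2,\psi$ form a basis of $W$. In the proof of Theorem~\ref{thm:local} we may then take $u=\psi$, and $\Rs=\{0\}$, so the weights are affine in $p$. The direction $h=(p_2,-p_1)$ satisfies $\partial_h\psi=0$. Hence~\eqref{eq:isotropic} gives the polynomial identity
\[
 (p_1+\epsilon_1p_1^2)\,p_2^2+(p_2+\epsilon_2p_2^2)\,p_1^2=\sum_{j=1}^3c_j^0(p)\,\ip{q_j}{(p_2,-p_1)}^2 .
\]
The right-hand side has degree at most three. Therefore $\epsilon_1+\epsilon_2=0$, which says that the pair is matched. In particular, two Bernoulli observations need four constraints.

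A Poisson observation cannot share either. Together with one other observation, it needs the sum of the two separate counts, by Corollary~\ref{cor:counts}(d).
\end{example}

\begin{example}[Second-order cone constraints]\label{ex:soc}
Consider $m$ geometric observations, and put $t_i:=\xi+z_i$. For $z\ge0$ and $\xi\ge0$,
\[
 \phi^\pi(z,\xi)=\sum_{i=1}^mD(z_i,t_i)+m\,D\big(\xi,(t_1\cdots t_m)^{1/m}\big).
\]
The function $D$ is nonincreasing in its second argument, and the hypograph of the geometric mean is second-order cone representable~\cite{btn}. So $m+1$ relative-entropy constraints suffice if second-order cone constraints are free, whereas $2m$ are necessary with affine constraints alone. The polyhedrality of $\Ps$ in~\eqref{eq:lift} is thus essential to~\eqref{eq:main}.
\end{example}

\section{Discussion}

The formulations of Aravkin et al.~\cite{abdfm} leave little room for improvement. Their Poisson formulation is optimal, the analogous negative binomial formulation is optimal, and their Bernoulli formulation is within a factor $4/3$ of optimal. In every case where we determine the count, it is the same for the dual feasible set and for the epigraph of the primal loss. The bounds concern exact descriptions of these two sets. They do not limit approximations, or formulations that exploit a particular matrix $A$.

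We have not determined the count for $m\ge3$ Bernoulli observations. The proof of Theorem~\ref{thm:local} does not see the signs of the $\epsilon_i$, and matched pairs show that no such proof can go beyond $3m/2$. The proof of Theorem~\ref{thm:nb} does see the signs, but it needs unbounded means. Corollary~\ref{cor:counts}(d) and Example~\ref{ex:two} suggest that $\rc(\Cs)=m+\max\{m_+,m_-\}$ whenever the size parameters agree. This remains a conjecture.

\appendix

\section{Proof of Lemma~\ref{lem:ax}}\label{app:ax}

We use the following case of a result of Rosenlicht \cite[Proposition~4]{rosenlicht}. Let $\alpha_1,\dots,\alpha_s\in\R$ be linearly independent over $\Q$. Let $f_0,\dots,f_s\in\Ms$, with $f_1,\dots,f_s$ nonzero. If
\[
 \sum_{i=1}^s\alpha_i\,\frac{\delta f_i}{f_i}=\delta f_0\qquad\text{for every derivation }\delta,
\]
then every $f_i$ is algebraic over $\R$. Rosenlicht states the hypothesis as an equality of K\"ahler differentials. The two forms are equivalent, because the derivations are the linear functionals on the $\Ms$-vector space of differentials.

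The maps $\omega_\delta$ and $\chi$ are $\Q$-linear and vanish on constants. By expanding in a rational basis, we may therefore assume that the $\eta_l$ are linearly independent over $\Q$ modulo constants. It suffices to show that every $a_l$ is then zero.

Suppose not. Choose a nontrivial relation $\sum_la_l\,\omega_\delta(\eta_l)=0$, valid for all $\delta$, that has the fewest nonzero coefficients. Scale it so that one coefficient is $1$. The commutator $[\partial_i,\delta]$ is a derivation, and the equality $\partial_ie^\eta=e^\eta\partial_i\eta$ gives
\[
 \omega_{[\partial_i,\delta]}(\eta)=\partial_i\big(\omega_\delta(\eta)\big).
\]
Differentiate the relation for $\delta$, and subtract the relation for $[\partial_i,\delta]$. The result is $\sum_l(\partial_ia_l)\,\omega_\delta(\eta_l)=0$, which has fewer nonzero coefficients and so must be trivial. Hence all the $a_l$ are real constants.

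Write $a_l=\sum_{i=1}^s\alpha_iN_{il}$, with integers $N_{il}$ and with $\alpha_1,\dots,\alpha_s$ linearly independent over $\Q$. Put $f_i:=\exp(\sum_lN_{il}\eta_l)$ for $i\geq1$, and $f_0:=\sum_la_l\eta_l$. The relation becomes $\sum_i\alpha_i\,\delta f_i/f_i=\delta f_0$. By Rosenlicht's result each $f_i$ is algebraic over $\R$, and so is constant on the connected set $\Omega$. The independence of the $\eta_l$ now forces every $N_{il}$ to vanish. This is a contradiction.\qed

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Let $G_i:=\partial G/\partial p_i$, which is a constant matrix.

On any subspace $\Ls\subseteq\C^d$, some $\dim\Ls$ of the coordinates $h_i$ are linearly independent, and so are their squares. This property of the squares is stable under small perturbations, and the Grassmannians of $\C^d$ are compact. Hence there is $R>0$ with the following property. Whenever $p\in\C^d$ and $\min_i|p_i|>R$, the quadratic forms
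\begin{equation}\label{eq:forms}
 h\mapsto h_i^2+\frac{h^TG_ih}{2\epsilon_ip_i},\qquad i=1,\dots,d,
\end{equation}
restricted to any subspace $\Ls$, span a space of dimension at least $\dim\Ls$.

Let $\Bs_\C$ be the complexification of $\Bs$, and consider the algebraic set
\[
 Z:=\big\{(p,B)\in\C^d\times\Bs_\C\ \big|\ \rank\big(\Diag(\epsilon_ip_i^2)+G(p)-B\big)\le\rho\big\}.
\]
Its projection to $\C^d$ contains a nonempty open subset of $\R^d$, and so is Zariski dense. Some irreducible component of $Z$ therefore projects dominantly. By generic smoothness, the projection is a submersion on a dense Zariski-open subset of that component. The image of this subset contains a nonempty Zariski-open set, and in particular a point with $\min_i|p_i|>R$. Near that point there is a holomorphic map $p\mapsto B(p)\in\Bs_\C$ such that
\[
 M(p):=\Diag(\epsilon_ip_i^2)+G(p)-B(p)
\]
has rank at most $\rho$.

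Pass to a smaller open set on which $\min_i|p_i|>R$ and the rank of $M$ is constant. Fix $p$ in this set, and let $\Ls:=\ker M(p)$, so that $\dim\Ls\ge d-\rho$. Each $h\in\Ls$ extends locally to a holomorphic map with $Mh=0$. Differentiate this equation with respect to $p_i$ and multiply on the left by $h^T$. Since $M$ is symmetric, we obtain
\[
 2\epsilon_ip_ih_i^2+h^TG_ih=h^T\frac{\partial B}{\partial p_i}\,h\qquad\text{for all }h\in\Ls .
\]
Each derivative $\partial B/\partial p_i$ lies in $\Bs_\C$. The restrictions of the forms~\eqref{eq:forms} to $\Ls$ thus span a space of dimension at most $\dim\Bs$. By the choice of $R$, we conclude that $d-\rho\le\dim\Ls\le\dim\Bs$.\qed

\end{document}
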